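# A Short Convergence Proof for the Asynchronous Proximal Bundle Method

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the convergence theorem for Fischer's asynchronous proximal bundle method, which minimizes a sum of convex Lipschitz functions whose Lipschitz constants are unknown. Delays are finite but may be unbounded. Missing function values are replaced by guesses whose error is at most proportional to the distance from the last evaluation point. The master processes keep their cuts, or compress them in a way that retains the newest cuts and the convergence of the candidates at a fixed center. Then the function values at the centers tend to the infimum, and the centers converge to a minimizer if there is one. The main step is that the lower bounds stored at the centers eventually decrease along the descent steps, so that one potential function replaces the summation of errors. For the variant that measures distances on active subspaces, we prove convergence under additional hypotheses and show by an example that it can fail without them.

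## 1 Introduction

The problem studied in this note is

$$\min_{x\in\mathbb R^n}\ f(x):=\sum_{i=1}^m f_i(x), \tag{P}$$

where each $f_i\colon\mathbb R^n\to\mathbb R$ is convex and Lipschitz with a constant $L_i$ that need not be known. An oracle called at $y$ returns a *cut* of $f_i$, that is, an affine function $f_i(y)+\langle g,\cdot-y\rangle$ with $g\in\partial f_i(y)$. A proximal bundle method combines cuts into a model of $f$. It computes a *candidate* by a proximal step on this model from the current *center*, and accepts the candidate as the new center if the decrease is sufficient.

In Fischer's method [5] the oracles and the proximal steps run in parallel, without synchronization. Acceptance is therefore decided from a lower bound on $f$ at the center and a guess of $f$ at the candidate. The main result of [5], contained in its Theorems 7, 10 and 12, is that the method still converges: the values at the centers tend to $\inf f$, and the centers tend to a minimizer if one exists. We reprove it as Theorem 9, under the assumptions on delays, guesses and bundles stated in Section 2. We assume neither that $f$ is bounded below nor that the iterates are bounded.

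The longest part of the original proof concerns an infinite number of descent steps. It bounds the guesses from below, sums the errors made at the centers, compares the cutting plane model with $f$ in two further estimates, and iterates a perturbed distance inequality. Problems without a minimizer are treated separately. We follow the *lower bounds* at the centers instead. The descent test and the error control together make these bounds decrease, and the decrease pays for the error term of the proximal step. Squared distance plus a multiple of the lower bound is then a potential function, and both conclusions follow from it.

### 1.1 Literature overview

The algorithm, the guess models and the idea of learning the Lipschitz constants are due to Fischer [5]. All numbered references to [5], and all comments on it, concern the preprint of March 2022; we have not compared the text of the journal version. That analysis takes the convergence of the candidates at a fixed center from [7] and adapts an argument of Helmberg [6] for the descent steps. We know of no other proof for this method. Related algorithms are the incremental methods of [4], the asynchronous level methods of [8], and the method of [1] for smooth losses. Inexact oracles are treated in general in [3].

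Our tools are classical. Correa and Lemaréchal [2] derive the convergence of descent steps from a distance inequality with an arbitrary comparison point. Kiwiel [9] compares approximate center values directly with the optimal value. The last step of our Theorem 6 is the usual Fejér–Opial argument [12]. The growth of the master problem's value during null steps is standard as well; see [7], or [10, Lemma 2] for a recent account. Lemma 8 is Fischer's own argument in shorter form. Our contribution is the arrangement of the proof around the monotone lower bounds, together with the results on active subspaces.

### 1.2 Outline of this paper

Section 2 describes the method. Sections 3 and 4 derive what we need about the master problem and the descent step. Section 5 contains the convergence analysis, and Section 6 completes the proof of the main theorem. Section 7, which that proof does not use, treats the active subspace variant. Section 8 closes with an open question.

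## 2 Asynchronous framework and notation

There is one supervisor, and there are finitely many master and oracle processes. All $f_i$ are evaluated at the starting point $\hat x^0$. The supervisor hands its current candidate to oracles as they become free. In each of its iterations $k\in K=\{0,1,2,\dots\}$ it does one of three things:

- it receives a cut and forwards it to all masters;
- it receives a new candidate from a master;
- it performs a descent step and announces the new center to all masters.

Messages on each channel arrive in the order in which they were sent. We consider an infinite run without a stopping test, and ignore the iterations before the first candidate arrives.

### 2.1 Notation

In iteration $k$ we use the following quantities. Dropping the subscript $i$ from a function or function value means summing over $i$.

- $\hat x^k$ is the center and $\bar x^k$ is the candidate, with $\bar x^0:=\hat x^0$.
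- $y_i^k$ is the point of the most recently received cut of $f_i$, and $d_i^k:=\|\bar x^k-y_i^k\|$.
- $\bar f_i^k$ is the largest value at $\hat x^k$ of the cuts of $f_i$ received so far.
- $\tilde f_i^k(\cdot)$ is the guess model, and $\tilde f_i^k:=\tilde f_i^k(\bar x^k)$ is the guess.
- $s(k)\le k$ records the delay of the master that computed $\bar x^k$. That master knew the center and the cuts that the supervisor had in iteration $s(k)$.
- $\hat f_i^k(\cdot)$ is the model of $f_i$ that this master used.

For a fixed weight $u>0$, the candidate is

$$\bar x^k=\arg\min_x\ \hat f^k(x)+\tfrac u2\|x-\hat x^{s(k)}\|^2. \tag{1}$$

### 2.2 Delays, guesses and bundles

Every computation and every message takes finite time, and each $f_i$ is evaluated infinitely often [5, Section 1 and Assumption 1]. In our notation this reads as follows.

**Assumption 1.** *As $k\to\infty$ we have $s(k)\to\infty$, and for each $i$ we have $y_i^k=\bar x^{k_i}$ with $k_i\to\infty$.*

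The guess models are those of [5, Assumption 2]. The constant model $f_i(y_i^k)$ is one example.

**Assumption 2.** *There are constants $\gamma_i>0$ such that $|\tilde f_i^k(x)-f_i(x)|\le\gamma_iL_i\|x-y_i^k\|$ for all $x$, $i$ and $k$.*

**Assumption 3.** *One of the following holds.*

*(a) Each $\hat f_i^k(\cdot)$ is the maximum of all cuts of $f_i$ received up to iteration $s(k)$.*

*(b) Each $\hat f_i^k(\cdot)$ is a maximum of convex combinations of these cuts, among them the newest cut itself. Moreover, the candidates converge whenever the center is eventually constant.*

Case (a) is the master process as specified in [5, Algorithm 1], and we prove the convergence of its candidates below. Case (b) admits compressed bundles, on the terms provided by [5, Assumption 4 and Theorem 5].

In both cases $\hat f_i^k(\cdot)$ is convex, $L_i$-Lipschitz and exact at $y_i^{s(k)}$, and

$$\hat f_i^k(\cdot)\le f_i,\qquad \hat f_i^k(\hat x^k)\le\bar f_i^k\le f_i(\hat x^k). \tag{2}$$

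Sections 3–6 use nothing about the lower bounds $\bar f_i^k$ beyond (2).

## 3 The master problem

The objective in (1) is strongly convex with modulus $u$. Writing $v^k$ for its minimum, we therefore have

$$v^k+\tfrac u2\|x-\bar x^k\|^2\le\hat f^k(x)+\tfrac u2\|x-\hat x^{s(k)}\|^2\qquad\text{for all }x. \tag{3}$$

**Lemma 4.** *If the center is eventually constant, then $d_i^k\to0$ for all $i$, and $f(\bar x^k)-\hat f^k(\bar x^k)\to0$.*

*Proof.* We first show that the candidates converge, which needs proof only in case (a). For large $k$, problem (1) uses the final center $\hat x$, so $v^k\le f(\hat x)$. If $k,l$ are large and $s(k)\le s(l)$, then $\hat f^k(\cdot)\le\hat f^l(\cdot)$. Hence (3) at $x=\bar x^l$ gives

$$v^k+\tfrac u2\|\bar x^l-\bar x^k\|^2\le v^l .$$

Thus $v^k$ is a bounded, non-decreasing function of $s(k)$. It converges because $s(k)\to\infty$, and the same inequality shows that $(\bar x^k)$ is a Cauchy sequence.

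By Assumption 1, the points $y_i^k$ and $y_i^{s(k)}$ have the same limit as $\bar x^k$. So $d_i^k\to0$. Since the model is exact at $y_i^{s(k)}$,

$$0\le f_i(\bar x^k)-\hat f_i^k(\bar x^k)\le2L_i\|\bar x^k-y_i^{s(k)}\|\to0. \qquad\square$$

In case (b) it would suffice that $\bar x^k$, $y_i^k$ and $y_i^{s(k)}$ have a common limit along some infinite set of iterations, such as those of one master. The second half of this proof and the proof of Theorem 5 are then read along that set.

## 4 The descent step

Fix $\varrho\in(0,1)$ and $\bar\delta,\bar R>0$, and let radii $\delta_i^k\in(0,\bar\delta]$ be given; they are chosen in Section 6. The predicted decrease is $\Delta^k:=\bar f^k-\hat f^k(\bar x^k)$. Iteration $k$ is a descent step, with $\hat x^{k+1}=\bar x^k$, exactly when

- **(D1)** $\hat x^{s(k)}=\hat x^k$,
- **(D2)** $d_i^k<\min\{\delta_i^k\Delta^k,\bar R\}$ for all $i$,
- **(D3)** $\bar f^k-\tilde f^k\ge\varrho\Delta^k$.

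Let $\hat K$ be the set of descent steps, and let $k^+$ be the descent step following $k\in\hat K$. Then $\hat x^{k^+}=\bar x^k$, and (D2) forces $\Delta^k>0$ on $\hat K$.

We record two consequences of (2) and (3), valid whenever (D1) holds. Taking $x=\hat x^k$ gives

$$u\|\bar x^k-\hat x^k\|^2\le\Delta^k. \tag{4}$$

Using $v^k\ge\hat f^k(\bar x^k)=\bar f^k-\Delta^k$ gives

$$\bar f^k-\Delta^k+\tfrac u2\|x-\bar x^k\|^2\le f(x)+\tfrac u2\|x-\hat x^k\|^2\qquad\text{for all }x. \tag{5}$$

## 5 Convergence analysis

Assumptions 1–3 are in force throughout this section.

### 5.1 Finite number of descent steps

**Theorem 5.** *Suppose that $\hat K$ is finite and the radii are bounded away from zero. Then $\Delta^k\to0$, and the final center $\hat x$ minimizes $f$.*

*Proof.* For large $k$ condition (D1) holds, so $\Delta^k\ge0$ by (4). Lemma 4 and Assumption 2 give $\tilde f^k-\hat f^k(\bar x^k)\to0$, that is,

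$$\bar f^k-\tilde f^k=\Delta^k+o(1).$$

Suppose that $\Delta^k\ge\varepsilon>0$ infinitely often. Since $d_i^k\to0$ and $\varrho<1$, all large such $k$ satisfy (D2) and (D3). This contradicts the finiteness of $\hat K$.

Hence $\Delta^k\to0$, and $\bar x^k\to\hat x$ by (4). By Lemma 4, $\bar f^k-\Delta^k=\hat f^k(\bar x^k)\to f(\hat x)$. In the limit, (5) becomes $f(\hat x)\le f(x)$. $\square$

### 5.2 Infinite number of descent steps

The next statement is [5, Theorem 10]. Its hypothesis (6) will be verified in Section 6.

**Theorem 6.** *Suppose that $\hat K$ is infinite and that, for some $\beta\in(0,1)$,*

$$\bar f^{k^+}-\tilde f^k\le\beta\varrho\Delta^k\qquad\text{for all large }k\in\hat K. \tag{6}$$

*Then $\bar f^k$, $\tilde f^k$ and $f(\hat x^k)$ tend to $\inf f$ along $\hat K$. If $\inf f>-\infty$, then $\Delta^k\to0$ along $\hat K$. If $f$ has a minimizer, then the centers converge to a minimizer.*

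*Proof.* Throughout, $k\in\hat K$ is large. Put $c:=(1-\beta)\varrho$. Subtracting (6) from (D3) gives

$$0<c\,\Delta^k\le\bar f^k-\bar f^{k^+}, \tag{7}$$

so $\bar f^k$ decreases to some $b\ge-\infty$. Define

$$V^k(x):=\tfrac u2\|x-\hat x^k\|^2+\bar f^k/c .$$

Bounding $\Delta^k$ in (5) by (7), we obtain

$$V^{k^+}(x)\le V^k(x)-\bigl(\bar f^k-f(x)\bigr)\qquad\text{for all }x. \tag{8}$$

If $f(x)<b$ for some $x$, then $V^k(x)$ would fall by at least $b-f(x)$ in every step while staying above $b/c$. Therefore $b\le\inf f$.

Let $C:=\sum_i\gamma_iL_i$. Assumption 2, (D2) and (D3) give

$$|f(\hat x^{k^+})-\tilde f^k|\le C\min\{\bar\delta\Delta^k,\bar R\},\qquad \tilde f^k\le\bar f^k. \tag{9}$$

If $b=-\infty$, then (9) shows that all three sequences tend to $-\infty$, which is then $\inf f$. If $b$ is finite, then $\Delta^k\to0$ by (7), and (9) gives

$$\inf f\le f(\hat x^{k^+})=\tilde f^k+o(1)\le b+o(1)\le\inf f+o(1).$$

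So all three sequences tend to $b=\inf f$.

Finally, suppose that $f$ has a minimizer. For every minimizer $x$ we have $\bar f^k\ge b=f(x)$, so $V^k(x)$ is non-increasing by (8). Hence the centers are bounded. Let $x^*$ be a cluster point, which is a minimizer by continuity. The sequence $V^k(x^*)-b/c$ is non-increasing, dominates $\frac u2\|x^*-\hat x^k\|^2$, and tends to zero along a subsequence. Thus $\hat x^k\to x^*$. $\square$

**Remark 7.** This proof uses only that the model in (1) is a convex minorant of $f$. In particular, the master need not know the supervisor's newest cuts, whereas estimates (9) and (11) of [5] take its model to be exact at their points.

## 6 The descent step radius

Fix $\alpha\in(0,1)$. The supervisor keeps estimates $L_i^k\ge0$, with arbitrary initial values, and sets

$$\delta_i^k:=\min\Bigl\{\frac{\alpha\varrho}{(1+\gamma_i)\,m\,L_i^k},\ \bar\delta\Bigr\}, \tag{10}$$

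which is read as $\bar\delta$ if $L_i^k=0$. The estimates change only at a descent step $k^+$ at which $\bar f^{k^+}-\tilde f^k>\alpha\varrho\Delta^k$. Each estimate is then raised, if necessary, to the least value $L_i'$ satisfying

$$\bar f_i^{k^+}-f_i(y_i^k)\le L_i'\,d_i^k\qquad\text{and}\qquad f_i(y_i^k)-\tilde f_i^k\le\gamma_iL_i'\,d_i^k. \tag{11}$$

This is the rule of [5, Section 6.2] in the form used in the proof of its Theorem 12. The displayed rules (L3) and (L4) there appear to contain misprints.

By (2) and Assumption 2, the left-hand sides in (11) are at most $L_id_i^k$ and $(1+\gamma_i)L_id_i^k$, respectively. So the update is always possible, and the estimates never exceed $\max\{L_i^0,(1+1/\gamma_i)L_i\}$.

**Lemma 8.** *The radii (10) are bounded away from zero. If $\hat K$ is infinite, then (6) holds for every $\beta\in(\alpha,1)$.*

*Proof.* The estimates are non-decreasing and bounded, so the radii decrease to limits $\delta_i>0$. By (10), every estimate of $L_i$ is at most $\alpha\varrho/((1+\gamma_i)m\delta_i)$.

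Let $k\in\hat K$. If no update is triggered at $k^+$, the inequality in (6) holds because $\alpha<\beta$. Otherwise, adding the inequalities (11) and using (D2) gives

$$\bar f^{k^+}-\tilde f^k\le\sum_{i=1}^m\frac{\alpha\varrho}{m\delta_i}\,d_i^k\le\alpha\varrho\Delta^k\cdot\frac1m\sum_{i=1}^m\frac{\delta_i^k}{\delta_i}.$$

The last factor tends to $1$. $\square$

We can now state the main theorem.

**Theorem 9.** *Under Assumptions 1–3, run the method with the tests (D1)–(D3) and the radii (10)–(11). Then $f(\hat x^k)\to\inf f$. If $f$ has a minimizer, then $\hat x^k$ converges to a minimizer. If $\inf f>-\infty$, then for every $\varepsilon>0$ some iteration satisfies (D1) and the stopping test $\Delta^k<\varepsilon$.*

*Proof.* By Lemma 8, Theorem 5 applies if $\hat K$ is finite, and Theorem 6 applies otherwise. The center changes only at descent steps, so its limits along $\hat K$ are limits along $K$. $\square$

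The case of known constants [5, Observation 11] is included. If $L_i^0=L_i$, then $\bar f^{k^+}-\tilde f^k\le\sum_i\gamma_iL_id_i^k\le\alpha\varrho\Delta^k$, so no update ever occurs.

## 7 Restriction to active subspaces

Section 6.4 and Algorithm 4 of [5] use a weaker test. Let $J_i^k$ be the union of the supports of the subgradients of $f_i$ received so far, and put $e_i^k:=\|(\bar x^k-y_i^k)_{J_i^k}\|$. Condition (D2) is replaced by

- **(D2′)** $e_i^k<\delta_i^k\Delta^k$ and $d_i^k<\bar R$ for all $i$.

In (11), $e_i^k$ replaces $d_i^k$, and the $i$th estimate is left unchanged if $e_i^k=0$.

Let $J_i:=\bigcup_kJ_i^k$. As in [5], let $F_i$ be the supremum of all cuts of $f_i$ received during the run, and put $F:=\sum_iF_i\le f$. The argument in [5] passes through a minimizer of $F$. Such a point need not exist, even when $f$ has a minimizer. The following statement does hold.

**Proposition 10.** *Suppose that Assumptions 1, 2 and 3(a) hold and that $\tilde f_i^k(\cdot)$ depends only on the coordinates in $J_i^k$. Then the method with (D2′) has the following properties.*

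1. *If $\hat K$ is finite, the final center minimizes $f$.*
2. *If $\hat K$ is infinite, the conclusions of Theorem 6 hold for $F$. They also hold for $f$ if each $f_i$ depends only on the coordinates in $J_i$.*
3. *If the centers are bounded, they converge to a minimizer of $f$. They are bounded if $\operatorname{Arg\,min}f$ is nonempty and bounded.*

*Proof.* 1. The radii are eventually constant and (D2) implies (D2′), so the proof of Theorem 5 applies.

2. Let $G_i$ be $F_i$, or $f_i$ under the additional hypothesis. Then $G_i$ is $L_i$-Lipschitz, depends only on the coordinates in $J_i$, and agrees with $f_i$ at all evaluation points. Also, (2) holds with $G_i$ in place of $f_i$.

Take $k$ so large that $J_i^k=J_i$. Let $z$ agree with $\bar x^k$ on $J_i$ and with $y_i^k$ elsewhere. Then $\|z-y_i^k\|=e_i^k$, $G_i(z)=G_i(\bar x^k)$ and $\tilde f_i^k(z)=\tilde f_i^k$. Hence

$$|G_i(\bar x^k)-f_i(y_i^k)|\le L_ie_i^k,\qquad|\tilde f_i^k-f_i(y_i^k)|\le(1+\gamma_i)L_ie_i^k .$$

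These bounds keep the estimates bounded, and they show that (11) holds automatically when $e_i^k=0$. They also give (9) for $G=\sum_iG_i$, with $C=\sum_i(2+\gamma_i)L_i$. The proofs of Lemma 8 and Theorem 6 now apply to $G$.

3. We may assume that $\hat K$ is infinite. By part 2, a cluster point of the centers minimizes $F$, and so the centers converge to some $x^*\in\operatorname{Arg\,min}F$.

Let $p^k$ solve (1) with the center replaced by $x^*$. The first half of the proof of Lemma 4 shows that $p^k$ converges. The proximal map of a convex function is nonexpansive [11], so $\|\bar x^k-p^k\|\le\|\hat x^{s(k)}-x^*\|\to0$. The candidates therefore converge, and their limit is $x^*$ because the centers are among them. Thus $y_i^k\to x^*$, which gives $F_i(x^*)=f_i(x^*)$ and $f(x^*)=\min F\le\inf f$.

For the last claim, Assumption 2, (D2′) and (D3) give $f(\hat x^{k^+})\le\bar f^k+\bar R\sum_i\gamma_iL_i$ on $\hat K$. The right-hand side is bounded above by part 2. A finite convex function with a nonempty bounded set of minimizers has bounded level sets. $\square$

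The unrestricted conclusion of Theorem 9 is false for (D2′), as the next example shows.

**Example 11.** Consider a planar path $(\xi_t,\eta_t)$, $t\ge0$, that starts at the origin and runs through blocks $r=4,5,\dots$. Block $r$ consists of $2^r$ steps, each equal to $2^{-r}(2,1)$ for even $r$ and to $2^{-r}(1,2)$ for odd $r$. Denote step $t$ by $(a_t,b_t)$. Both $a_t$ and $b_t$ are non-increasing, and $\sum_t(a_t^2+b_t^2)=5/8$. The blocks end at $(2,1),(3,3),(5,4),(6,6),\dots$, where $\xi-\eta$ is alternately $1$ and $0$.

Let $\phi$ be the convex function with infimum $0$ that has slope $-a_t$ on $[\xi_t,\xi_{t+1}]$ and slope $-a_0$ to the left of $0$. Define $\psi$ in the same way from $b_t$ and $\eta_t$. Then $\phi(0)+\psi(0)=5/8$. On $\mathbb R^3$ put

$$f_1=\max\{\phi(\xi)+\psi(\eta),\ \zeta\},\qquad f_2=(\xi-\eta-\tfrac14-\zeta)_+,\qquad f_3=(\tfrac34-\xi+\eta-\zeta)_+ .$$

We have $f\ge\zeta_++(\frac12-2\zeta)_+\ge\frac14$, and $f(\eta+\frac12,\eta,\frac14)=\frac14$ for large $\eta$. So $f$ has minimizers, while $f\ge\frac12$ on the plane $\zeta=0$.

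Take $u=1$, $\varrho=\frac14$, $\bar R=10$, the constant guess models, and $\hat x^0=(0,0,2)$. Use one master, which keeps all cuts, and the following schedule.

- The oracle of $f_1$ answers at every candidate. At $(\xi_t,\eta_t,0)$ it returns the subgradient $(-a_t,-b_t,0)$. The master starts its next computation after the supervisor has acted on this answer.
- The oracles of $f_2$ and $f_3$ are both sent the first candidate. Afterwards the oracle of $f_2$ delivers its pending answer only when the candidate is a block end with $\xi-\eta=0$, and it is then sent that candidate. The oracle of $f_3$ does the same at block ends with $\xi-\eta=1$.

By induction, the candidates are $(0,0,1)$ and then $(\xi_t,\eta_t,0)$ for $t=0,1,\dots$, and each of them is accepted. Indeed, along this sequence $f_2$ and $f_3$ are evaluated only in the interior of their zero sets. Their cuts vanish, and $J_2=J_3=\emptyset$. Their last evaluation points lie at most four blocks behind the candidate, at distance less than $10$.

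The first two steps use the model $\zeta$. They have $\Delta^k=1$ and decrease $f_1$ by $1$ and by $\frac38$. From the center $(\xi_t,\eta_t,0)$, the proximal step on the newest cut leads to $(\xi_{t+1},\eta_{t+1},0)$. That cut is exact at this point, so the point also solves (1), and $f_1$ decreases by exactly $\Delta^k=a_t^2+b_t^2$. In every step, (D3) fails before the answer for $f_1$ arrives, and (D1), (D2′) and (D3) hold after it.

Thus the centers diverge and eventually satisfy $f(\hat x^k)\ge\frac12>\min f$, although the standing hypotheses of Proposition 10 hold.

## 8 Summary and future research

Under Assumptions 1–3, the convergence of the asynchronous proximal bundle method rests on the strong convexity inequality (3). At a fixed center and with all cuts kept, this inequality makes the candidates a Cauchy sequence. Along the descent steps it yields the potential inequality (8), because the learned radii make the lower bounds decrease. The active subspace test needs an additional hypothesis, such as bounded centers, to converge to a minimizer of $f$.

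For compressed bundles we have assumed the convergence of the candidates at a fixed center, which [5] takes from the synchronous theory. It would be useful to know which compression rules guarantee it when there are several masters and the delays are unbounded.
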